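\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theorem*}{Theorem}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Square-Root Lower Bound for Non-Adaptive Local Decoding of Doubly Transitive Binary Linear Codes Near Erasure Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly transitive linear codes achieve capacity on erasure channels, and the same symmetry is a standard source of local correction. We prove a limit on having both at once. For every $r\in(0,1)$ there is a very small constant $\epsilon>0$ with the following property. In any doubly transitive binary linear code of length $N$ and rate at least $r$, and at any erasure probability of at least $1-r-\epsilon$, a fixed set of $\ell$ other outputs determines a given bit with probability $O(\ell/\sqrt N)$. A decoder that chooses its positions before seeing the channel output must therefore read $\Omega(\sqrt N)$ of them. To our knowledge, the earlier bounds for this class were logarithmic.

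The bound comes from a theorem about all transitive binary linear codes of rate at least $r$. At these erasure probabilities, a non-adaptive decoder that fails with probability at most $\epsilon$ must read some pair of positions together with probability $\Omega(1/N)$. This theorem is tight up to the constant. We do not know whether the exponent $1/2$ is optimal for doubly transitive codes. The proof combines a variance bound for local views, a planting argument, and a correlated erasure pattern that a local decoder cannot exploit less well than a memoryless one.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Channel capacity limits the rate of a code. It does not dictate how much of the received word must be read to recover one bit. On the binary erasure channel (BEC), any fixed gap to capacity and any fixed bit erasure rate can be reached while reading a number of outputs that does not grow with the blocklength. Irregular low-density parity-check codes do this with a fixed number of iterations~\cite{Luby}, and so does a direct sum of short codes.

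Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu, and Urbanke~\cite{KKMPSU} reached capacity by a different route. They proved that linear codes of growing length, with rates converging to $r\in(0,1)$ and doubly transitive permutation groups, achieve capacity on the BEC under bitwise maximum a posteriori (bit-MAP) decoding. Their decoder reads the whole block. They list low-complexity algorithms among the properties of an ideal code, and they observe that double transitivity also accounts for the local correctability of Reed-Muller codes~\cite{KV}.

This raises the question of whether some doubly transitive code gets close to capacity with a decoder that reads very few outputs. There are reasons for hope. Reed-Muller codes of length $N$ can be decoded at a fixed gap from $o(N)$ outputs. Moreover, at every rate and for every $\gamma>0$, there are doubly transitive codes with parity checks of weight at most $N^\gamma$ (Remark~\ref{rem:dual}). Our main result is a lower bound that holds for the whole class.

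\begin{theorem*}
For every $r\in(0,1)$ there are constants $\epsilon>0$ and $c'$ such that the following holds. Let a doubly transitive binary linear code of length $N$ and rate at least $r$ be used on a BEC with erasure probability at least $1-r-\epsilon$. Then a fixed set of $\ell$ other outputs determines a given code bit with probability at most $c'\ell/\sqrt N$.
\end{theorem*}

Hence, for codes of rate close to $r$, there is an interval of erasure probabilities in which the whole block determines each bit with high probability, while any fixed $o(\sqrt N)$ other outputs reveal almost nothing about it.

The bound applies to every \emph{non-adaptive} decoder, meaning one that selects its positions, possibly at random, without looking at the channel output. Its computation is unrestricted. Decoders that project onto a window, and message passing for a prescribed number of rounds on a fixed graph, are of this kind.

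We deduce the bound from Theorem~\ref{thm:pair}, which assumes only transitivity. It says that a reliable non-adaptive decoder near capacity must read some \emph{pair} of positions together with probability $\Omega(1/N)$. Direct sums attain this order. Double transitivity spreads the pairs evenly, and this gives the square root.

\subsection{Local Decoding}

Katz and Trevisan~\cite{KT} introduced smooth decoders, which read each individual position with small probability, and proved the first lower bounds for them. Kerenidis and de Wolf~\cite{KdW} strengthened these bounds. At constant rate, these methods give a number of queries that is only about logarithmic in $N$. For doubly transitive codes of constant rate, a logarithmic bound also follows from the sharp threshold in~\cite{KKMPSU}. Much better bounds hold for individual families with large dual distance, such as Reed-Muller and quadratic-residue codes. We know of no earlier polynomial bound for the class as a whole.

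No polynomial bound holds for general locally correctable codes. Lifted codes~\cite{GKS} have rate close to $1$ with $N^\gamma$ queries, and the codes of Kopparty, Meir, Ron-Zewi, and Saraf~\cite{KMRS} have constant rate with $N^{o(1)}$ queries. Proposition~\ref{prop:smooth} shows that smoothness remains compatible with $N^\gamma$ queries near capacity. Without symmetry assumptions, Mazumdar, Chandar, and Wornell~\cite{MCW} proved that the locality of repair must grow logarithmically in the inverse gap to capacity. That bound does not depend on $N$.

Local views have also been central to later work on Reed-Muller codes. Reeves and Pfister~\cite{RP} and Abbe and Sandon~\cite{AS,camellia} reach capacity on general symmetric channels by combining estimates from many subspaces. Pfister~\cite{Pfister} recently strengthened this combining step with Finner's inequality. Kumar, Calderbank, and Pfister~\cite{KCP} weakened double transitivity to the requirement that the stabilizer of a coordinate have long orbits. Our Theorem~\ref{thm:orbit} gives a lower bound in terms of the same orbit length.

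\subsection{Outline of the Proof}

Suppose that a decoder works near capacity and rarely reads any particular pair. We derive a contradiction in three steps.

First, we show that below capacity the decoder's view is rarely ambiguous (Proposition~\ref{prop:below}). We allow the dual code to suffer a few bit flips in addition to erasures. The conclusion is that sparse noise rarely covers even half of a parity check in the view. This step uses a variance bound of the kind found in~\cite{RP,camellia}.

Second, the success of the decoder means that its view contains many parity checks. If they were well spread, sparse noise would cover half of one of them. The gain from covering only half of a check is the one behind~\cite{KdW} and its combinatorial versions~\cite{AGKM}. So the checks must cluster, and we find a set whose columns have rank smaller than its size by a constant factor (Proposition~\ref{prop:cluster}). To locate it we plant a check and resample it from the posterior, a device from the proof of the spread lemma of~\cite{ALWZ} given in~\cite{MNSZ}. We then apply an inequality of Samorodnitsky~\cite{Sam,HSS}.

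Third, we build a correlated set of received positions, partly out of these low-rank sets (Proposition~\ref{prop:gain}). Inside a typical view it is at least as useful as the output of a memoryless channel, so it determines almost every bit. Its rank, however, is too small for that.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:three} carries out the three steps. Section~\ref{sec:main} proves the main theorems. Section~\ref{sec:apps} gives applications and examples, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

All codes are binary and linear unless stated otherwise. We call a code transitive, or doubly transitive, when its permutation group $\mc G$ is. We use the following conventions.
\begin{itemize}
\item $[N]=\{1,\dots,N\}$, and a binary word is identified with its support.
\item Entropies and $\log$ are in base $2$, and $h_2$ is the binary entropy function.
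\item A \emph{$\theta$-random} subset contains each element independently with probability $\theta$.
\item For a code $\mc B$ and a set $A$ of positions, $\mc B[A]$ is the subcode of words supported in $A$.
\end{itemize}

\subsection{Erasures and Rank}

Let $\mc C$ be an $(N,K)$ code with dual $\mc D=\mc C^\perp$. Let $g_1,\dots,g_N\in\F_2^K$ be the columns of a generator matrix. None of them is zero if $\mc C$ is transitive and $K>0$. The rank of the columns indexed by $A$ is
\[
\rk(A)=|A|-\dim\mc D[A].
\]

A uniform codeword $\ul X$ is sent over a BEC with erasure probability $p$, and $\ul Y$ is received. The set $S$ of unerased positions is $(1-p)$-random. For $i\in Q\subseteq[N]$, the outputs in $Q\setminus\{i\}$ determine $X_i$ exactly when some $b\in\mc D[Q]$ satisfies $i\in b\subseteq S\cup\{i\}$. Otherwise they leave $X_i$ uniform. Thus
\[
h_{i,Q}(p)\triangleq H\big(X_i\mid \ul Y_{Q\setminus\{i\}}\big)
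\]
is the probability that $X_i$ is not determined. It is nondecreasing in $p$. For $Q=[N]$ it is the extrinsic information transfer (EXIT) function of~\cite{KKMPSU}.

\begin{definition}
A nonempty set $F$ disjoint from $A$ is \emph{$\eta$-deficient over $A$} if
\[
\rk(A\cup F)-\rk(A)\le(1-\eta)|F|.
\]
Equivalently, $\dim\mc D[A\cup F]-\dim\mc D[A]\ge\eta|F|$.
\end{definition}

By submodularity, the rank inequality persists when $A$ is enlarged.

\subsection{Local Decoders}

\begin{definition}
A \emph{non-adaptive decoder} is a random pair $(I,Q)$ with $I\in Q\subseteq[N]$, independent of the codeword and the channel. We call $I$ the target and $Q$ the view. The \emph{failure probability} is $\E\,h_{I,Q}(p)$, and the \emph{pair load} is
\[
\mu\triangleq\max_{j\ne k}\Pr(j\in Q,\ k\in Q).
\]
\end{definition}

Suppose that $\mc C$ is transitive and that $\pi$ is uniform in $\mc G$ and independent of $(I,Q)$. Replacing $(I,Q)$ by $(\pi(I),\pi(Q))$ preserves the failure probability and does not increase the pair load. The new decoder has a $\mc G$-invariant law, so its target is uniform. We call such a decoder \emph{symmetric}.

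\subsection{Two Inequalities}

Both lemmas below are forms of known results. The appendix proves them in the form we need. The first is the variance bound behind camellia boosting~\cite{camellia}.

\begin{lemma}
\label{lem:var}
Let $Q$ have pair load at most $\mu$, and fix $j\in[N]$. Let $\omega=(\omega_k)_{k\neq j}$ be independent finite-valued random variables, independent of $Q$. Suppose that $\phi(Q,\omega)\in[0,1]$ vanishes when $j\notin Q$ and depends on $\omega$ only through $(\omega_k)_{k\in Q\setminus\{j\}}$. Then $\bar\phi=\E[\phi\mid\omega]$ satisfies
\[
\Var(\bar\phi)\le\mu\,\E\bar\phi .
\]
\end{lemma}

The second is Samorodnitsky's bound on the weight enumerator~\cite{Sam,HSS}, with a separate weight for each position.

\begin{lemma}
\label{lem:sam}
Let $\mc B$ be a code on a finite set $J$, and let $x_j\in[0,1]$ for $j\in J$. Let $R$ contain each $j$ independently with probability $\log(1+x_j)$. Then
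\[
\log\sum_{b\in\mc B}\prod_{j\in b}x_j\le\E\dim\mc B[R].
\]
\end{lemma}

\section{Parity Checks in Local Views}
\label{sec:three}

\subsection{Views Below Capacity}

\begin{proposition}
\label{prop:below}
Let $\mc C$ be transitive with rate at least $r$, and let $Q$ have pair load at most $\mu$. Independently of $Q$, let $T$ be a $t$-random subset of $[N]$, and let $Z$ be an $\alpha$-random subset of $[N]\setminus T$, where $0\le\alpha<1/2$. Suppose that $\Delta\triangleq r-t-h_2(\alpha)>0$. Then the following hold.
\begin{enumerate}[a)]
\item With probability at least $1-2\mu N/\Delta$, every nonzero $b\in\mc D[Q]$ satisfies $|b\cap Z|<|b\setminus T|/2$.
\item $\E\dim\mc D[Q\cap T]\le2\mu N/\Delta$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $\ul V\in\F_2^N$ be uniform on $T$ and equal to the indicator of $Z$ elsewhere. The pairs $\omega_k=(\one_{k\in T},V_k)$ are independent. Given $(Q,T,\ul V)$, draw $\ul V'$ from the coset $\ul V+\mc D[Q]$, with probabilities proportional to the law of $\ul V$ given $T$. Conditionally on $(Q,T)$, the pair $(\ul V,\ul V')$ is exchangeable. The conditional law of $\ul V+\ul V'$ depends only on $Q$ and $(\omega_k)_{k\in Q}$. We will show that
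\begin{equation}
\label{eq:flip}
\Pr(V'_j\ne V_j)\le\mu/\Delta\qquad\text{for all } j.
\end{equation}

Put $\Sigma=\sum_kV_kg_k$ and $\Sigma_j=\Sigma-V_jg_j$. Let $\Pi_j$ be the law of $\Sigma_j$ given $T$, and define
\[
f_j=\frac{\Pi_j(\Sigma_j)-\Pi_j(\Sigma_j+g_j)}{\Pi_j(\Sigma_j)+\Pi_j(\Sigma_j+g_j)} .
\]
This is a function of $(\omega_k)_{k\ne j}$. Pairing each value $v$ of $\Sigma_j$ with $v+g_j$ shows that $\E f_j=\E f_j^2$. By transitivity, this common value $\gamma$ does not depend on $j$.

Write $\Sigma$ in a basis of $K$ columns. With sums running over that basis,
\begin{align*}
(t+h_2(\alpha))N\ge H(\Sigma\mid T)&\ge\sum_jH(\Sigma\mid\Sigma\bmod g_j,\,T)\\
&\ge\sum_jH(\Sigma_j\mid\Sigma_j\bmod g_j,\,T)\\
&=\sum_j\E\,h_2\Big(\frac{1+f_j}2\Big)\ge K(1-\gamma).
\end{align*}
The second inequality is the chain rule, and the third follows by conditioning on $V_j$. The last uses $h_2((1+x)/2)\ge1-x^2$. Since $rN\le K\le N$, we obtain $\gamma\ge\Delta$.

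The vectors $\ul V$ and $\ul V'$ have the same value of $\Sigma$. So, when $V'_j\ne V_j$, passing from $\ul V$ to $\ul V'$ adds $g_j$ to $\Sigma_j$ and changes the sign of $f_j$. By exchangeability, $\E[f_j\one_{V'_j\ne V_j}]=0$.

Let $\phi=\Pr(V'_j\ne V_j\mid Q,(\omega_k)_{k\ne j})$. It satisfies the hypotheses of Lemma~\ref{lem:var}, and $\E[f_j\bar\phi]=0$. With $u=\E\bar\phi$, the Cauchy-Schwarz inequality gives
\[
\gamma u=\E[f_j(u-\bar\phi)]\le\sqrt{\gamma\,\mu u}.
\]
Thus $u\le\mu/\gamma\le\mu/\Delta$, which is~\eqref{eq:flip}.

For a), suppose that some nonzero $b\in\mc D[Q]$ has $|b\cap Z|\ge|b\setminus T|/2$. Then $\ul V+b$ is at least as likely as $\ul V$, so $\ul V'\ne\ul V$ with conditional probability at least $1/2$. Summing~\eqref{eq:flip} over $j$ proves a).

For b), take $\alpha=0$, which can only increase $\Delta$. Then $\ul V+\ul V'$ is uniform on $\mc D[Q\cap T]$. Its mean weight is half the support size of that code, and hence at least half its dimension. Again, sum~\eqref{eq:flip} over $j$.
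\end{IEEEproof}

\subsection{Many Checks Force a Deficient Set}

The next statement uses no symmetry. Its constants have not been optimized.

\begin{proposition}
\label{prop:cluster}
Let $0<\alpha\le2^{-200}$ and $\eta=\alpha/100$, and let $\mc B$ be a code on a finite set $J$. Let $Z$ and $R$ be independent subsets of $J$ that are $\alpha$-random and $\log(1+\alpha)$-random, respectively. Put $W=Z\cup R$. Suppose that
\begin{enumerate}[i)]
\item for some $w\ge1$, the code $\mc B$ has at least $\alpha^{-0.99w}$ words of weight $w$;
\item with probability at least $3/4$, every nonzero $b\in\mc B$ satisfies $|b\cap Z|<|b|/2$;
\item $\E\dim\mc B[W]\le1$.
\end{enumerate}
Then, with probability at least $\eta$, there is a nonempty $F\subseteq J\setminus W$ with
\[
\dim\mc B[W\cup F]-\dim\mc B[W]\ge\eta|F|.
\]
\end{proposition}

\begin{IEEEproof}
Let $\Lambda=\log(1/\alpha)$. Let $B$ be a uniform word of weight $w$ in $\mc B$, independent of $Z$ and $R$. Form a set $O$ by adding each element of $B$ to $Z$ independently with probability $(3/4-\alpha)/(1-\alpha)$. Given $B$, the set $O$ contains each $j$ independently, with probability $3/4$ if $j\in B$ and $\alpha$ otherwise. Also, $O\subseteq Z\cup B$.

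Let $O_{\sim j}=O\setminus\{j\}$, and define the posterior and extrinsic probabilities
\[
a_j=\Pr(j\in B\mid O),\qquad e_j=\Pr(j\in B\mid O_{\sim j}).
\]
Bayes' rule gives
\begin{equation}
\label{eq:bayes}
\begin{aligned}
a_j&\le\min\{1,e_j/\alpha\}&&\text{if } j\in O,\\
a_j&\ge e_j/4&&\text{if } j\notin O.
\end{aligned}
\end{equation}

\emph{Step 1: a small set captures part of $B$.}
Draw $B'$ from the posterior of $B$ given $O$, conditionally independently of everything else. Then $(B',O)$ has the law of $(B,O)$, so $\E|B'\cap O|=3w/4$. Since $B'$ is a nonzero word, ii) gives $\E|B'\cap Z|\le5w/8$. As $O\subseteq Z\cup B$, it follows that
\begin{align*}
\frac w8\le\E|B'\cap B\cap O|&=\sum_j\E[\one_{j\in B}\one_{j\in O}\,a_j]\\
&\le\frac34\sum_j\E[\one_{j\in B}\min\{1,e_j/\alpha\}].
\end{align*}
The last step uses~\eqref{eq:bayes} and the fact that, given $B$, the event $j\in O$ is independent of $O_{\sim j}$. The last sum is therefore at least $w/6$. Terms with $e_j<\alpha/12$ contribute at most $w/12$ to it, so
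\[
\sum_j\Pr(j\in B,\ e_j\ge\alpha/12)\ge w/12.
\]

Define $A=\{j\notin O:a_j\ge\alpha/48\}$, which is a function of $O$. Since $\sum_ja_j=w$, we have $|A|\le48w/\alpha$. By~\eqref{eq:bayes}, $A$ contains every $j\notin O$ with $e_j\ge\alpha/12$. Using the same conditional independence, we get $\E|B\cap A|\ge w/48$. Hence
\begin{equation}
\label{eq:outside}
\E|B\setminus(O\cup A)|\le\frac w4-\frac w{48}.
\end{equation}

\emph{Step 2: the captured part creates dependencies.}
The mutual information between $B$ and $O$ is at most the mean relative entropy of $O$ given $B$ with respect to an $\alpha$-random set. This equals
\[
w\Big(\frac34\log\frac{3/4}{\alpha}+\frac14\log\frac{1/4}{1-\alpha}\Big)\le\frac34\Lambda w.
\]
By i), $H(B\mid O)\ge(0.99-3/4)\Lambda w$.

Put $x_j=1$ on $O\cup A$ and $x_j=\alpha$ elsewhere. For each value of $O$, apply Lemma~\ref{lem:sam}, and then Jensen's inequality to the posterior of $B$. Averaging over $O$ and using~\eqref{eq:outside} gives
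\begin{align*}
\E\dim\mc B[O\cup A\cup R]&\ge\E\log\sum_{b\in\mc B}\prod_{j\in b}x_j\\
&\ge H(B\mid O)-\Lambda\,\E|B\setminus(O\cup A)|\\
&\ge\Big(\frac1{48}-\frac1{100}\Big)\Lambda w\ge2w,
\end{align*}
because $\Lambda\ge200$.

Let $F=(A\cup B)\setminus W$ and $\Gamma=\dim\mc B[W\cup F]-\dim\mc B[W]$. Since $O\cup A\cup R\subseteq W\cup F$, hypothesis iii) yields $\E\Gamma\ge2w-1\ge w$. We always have $0\le\Gamma\le|F|\le49w/\alpha$. Therefore $\Pr(\Gamma\ge w/2)\ge\alpha/98\ge\eta$. On this event, $F$ is nonempty and $\Gamma\ge\eta|F|$.
\end{IEEEproof}

\subsection{Deficient Sets Lower the Rate}

\begin{proposition}
\label{prop:gain}
Let $\mc C$ be transitive. Let $(I,Q)$ be a symmetric decoder with pair load $\mu$ and failure probability $P_f$ at erasure probability $1-s$. Let $T$ be an independent $t$-random set, and let $0<\eta\le1$ satisfy $t+\eta/2\le s$. Suppose that, with probability $\zeta>0$, some subset of $Q\setminus T$ is $\eta$-deficient over $Q\cap T$. If $\xi\triangleq\mu N/\zeta\le\eta^2/16$, then
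\[
\frac KN\le s-\frac{(1-t)\eta^2}8+P_f+\frac{16\xi^2}{\eta^2}.
\]
\end{proposition}

\begin{IEEEproof}
Given $(Q,T)$, draw $\mathbf F$ uniformly from the deficient sets in the hypothesis, and let $\mathbf F=\emptyset$ if there are none. The law of $(Q,T,\mathbf F)$ is $\mc G$-invariant. For nonempty $F$ and distinct $j,k$, define the following functions of $T$:
\begin{gather*}
\nu(F)=\frac{(1-t)N}{\zeta}\cdot\frac{\Pr(\mathbf F=F\mid T)}{|F|},\\
d_j=\sum_{F\ni j}\nu(F),\qquad c_{jk}=\sum_{F\ni j,k}\nu(F).
\end{gather*}
Below, a ratio with $|\mathbf F|$ in its denominator is zero when $\mathbf F=\emptyset$. Put $\lambda=\eta/2$ and $\kappa=\eta/4$.

\emph{Step 1: the sets cover the positions evenly.}
By transitivity, $\E[\one_{j\in\mathbf F}/|\mathbf F|]=\zeta/N$. Since $d_j=0$ for $j\in T$, we have $\E[d_j\mid j\notin T]=1$. Condition on $j\notin T$ and apply Lemma~\ref{lem:var} to $\phi=\E[\one_{j\in\mathbf F}/|\mathbf F|\mid Q,T]$. This gives $\Var(d_j\mid j\notin T)\le\xi$, and so
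\begin{equation}
\label{eq:even}
\E[(1-d_j)_+\mid j\notin T]\le\sqrt\xi\le\eta/4.
\end{equation}

\emph{Step 2: the sets rarely meet a fresh view twice.}
Since $\mathbf F\subseteq Q$, we have $\Pr(j,k\in\mathbf F\mid T)\le\mu$. By the Cauchy-Schwarz inequality,
\[
c_{jk}^2\le\frac{N^2}{\zeta^2}\,\mu\,\E\Big[\frac{\one_{j,k\in\mathbf F}}{|\mathbf F|^2}\,\Big|\,T\Big].
\]
Summing gives $\sum_{j\ne k}\E c_{jk}^2\le\mu N^2/\zeta$.

Let $(I',Q')$ be a copy of the decoder, independent of all other variables. Then
\[
\E\sum_{j\ne k\in Q'}c_{jk}^2\le\frac{\mu^2N^2}\zeta\le\xi^2.
\]
Call $(T,Q')$ \emph{good} if this sum is at most $\kappa^2$. The pair is good with probability at least $1-16\xi^2/\eta^2$.

If it is good, every nonempty $A\subseteq Q'$ satisfies $\sum_{j\ne k\in A}c_{jk}\le\kappa|A|$, again by Cauchy-Schwarz. So some $j\in A$ has $\sum_{k\in A\setminus\{j\}}c_{jk}\le\kappa$. Placing this element last and repeating, we order $Q'$ so that
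\begin{equation}
\label{eq:order}
\sum_{k\in Q',\ k\text{ before }j}c_{jk}\le\kappa\qquad\text{for all } j\in Q'.
\end{equation}

\emph{Step 3: a received set of small rank.}
Given $T$, select each nonempty set $F$ a Poisson number of times, with mean $\lambda\nu(F)$. In addition, select each singleton $\{j\}$ with $j\notin T$ a Poisson number of times, with mean $\lambda((1-d_j)_++\kappa)$. All these numbers are independent.

Define $s'$ by $(1-t)e^{-\lambda}(1-s')=1-s$. The assumption $t+\lambda\le s$ ensures that $s'\in[0,1]$. Let $U$ be the union of $T$, all the selected sets, and an independent $s'$-random set $S'$.

Each selected $F$ of the first kind adds at most $(1-\eta)|F|$ to the rank of $T$. A position $j\notin T$ avoids all selected sets with probability at most $e^{-\lambda}$. Using~\eqref{eq:even} for the singletons, we get
\begin{align}
\frac{\E\rk(U)}N&\le t+(1-t)\Big[\lambda\Big(1-\eta+\frac\eta4+\kappa\Big)+e^{-\lambda}s'\Big]\notag\\
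&=s-(1-t)\Big[1-e^{-\lambda}-\lambda\Big(1-\frac\eta2\Big)\Big]\notag\\
&\le s-\frac{(1-t)\eta^2}8,\label{eq:rank}
\end{align}
where the last line uses $1-e^{-\lambda}\ge\lambda-\lambda^2/2$.

\emph{Step 4: this set determines almost every bit.}
Condition on $T$ and $(I',Q')$, with $(T,Q')$ good. Assign each selected set that meets $Q'$ to its first element in the order of Step~2. By~\eqref{eq:order}, the number of sets assigned to $j\in Q'\setminus T$ is Poisson with mean at least
\[
\lambda(d_j-\kappa)+\lambda\big((1-d_j)_++\kappa\big)\ge\lambda.
\]
Different positions are assigned from disjoint families of sets, so these numbers are independent. Taking $S'$ into account, $U\cap(Q'\setminus T)$ stochastically dominates a random subset of $Q'\setminus T$ of density
\[
1-e^{-\lambda}(1-s')=\frac{s-t}{1-t}.
\]
This is the conditional density of an $s$-random set that contains $T$. Success of the decoder is monotone in the received set. Therefore $g_{I'}$ lies outside the span of the columns in $U$ with probability at most $P_f+16\xi^2/\eta^2$.

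Since $I'$ is uniform and independent of $U$,
\[
K\le\E\rk(U)+\big(P_f+16\xi^2/\eta^2\big)N.
\]
Combining this with~\eqref{eq:rank} completes the proof.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

For $r\in(0,1)$, define
\begin{equation}
\label{eq:constants}
\begin{gathered}
\delta=\Big(\frac{r(1-r)}{16}\Big)^{10^4},\qquad\alpha=\delta^{1.01},\\
\eta=\frac\alpha{100},\qquad\epsilon=\frac{(1-r)\eta^2}{32}.
\end{gathered}
\end{equation}
Since $\delta\le2^{-60000}$, these constants satisfy $\alpha\le2^{-200}$, $3\alpha\le h_2(\alpha)\le\delta/2$, and $\epsilon\le\eta\le\delta<r$. They also satisfy $\alpha^{-0.99}=r(1-r)/(16\delta)$.

\begin{theorem}
\label{thm:pair}
For every $r\in(0,1)$, with $\epsilon$ as in~\eqref{eq:constants}, there is a constant $c\in(0,1]$ such that the following holds. Let $\mc C$ be a transitive binary linear code of length $N$ and rate at least $r$. If a non-adaptive decoder has failure probability at most $\epsilon$ at some erasure probability $p\ge1-r-\epsilon$, then its pair load satisfies
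\[
\mu\ge c/N.
\]
\end{theorem}

\begin{IEEEproof}
We may assume that the decoder is symmetric and that $p=1-s$ with $s=r+\epsilon$. Suppose that $\mu N<c$, where $c$ will be chosen small in terms of $r$.

Let $S$ be the $s$-random set of unerased positions. Couple it with an $(r-\delta)$-random set $T_0\subseteq S$. Given $T_0$, each other position belongs to $S$ independently with probability
\[
\rho=\frac{\delta+\epsilon}{1-r+\delta}\le\frac{2\delta}{1-r}.
\]
Let $Z$ and $R$ be independent subsets of $[N]\setminus T_0$ that are $\alpha$-random and $\log(1+\alpha)$-random. Put $T=T_0\cup Z\cup R$. Then $T$ is $t$-random with $t\le r-\delta+3\alpha\le r-\delta/2$.

Consider the following three properties of $(Q,T_0)$, where the probabilities and the expectation are conditional on $(Q,T_0)$.
\begin{enumerate}[E1:]
\item With probability at least $r/4$, we have $\mc D[Q\cap S]\ne\{0\}$.
\item With probability at least $3/4$, every nonzero $b\in\mc D[Q]$ satisfies $|b\cap Z|<|b\setminus T_0|/2$.
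\item The mean of $\dim\mc D[Q\cap T]$ is at most $1$.
\end{enumerate}

If the decoder succeeds and $I\in S$, then $\mc D[Q\cap S]\ne\{0\}$. This happens with probability at least $s(1-\epsilon)\ge r/2$. So E1 holds with probability at least $r/4$.

Put $\theta=4c/\delta$. By Proposition~\ref{prop:below}a) for $(T_0,Z)$ and Markov's inequality, E2 fails with probability at most $4\theta$. By Proposition~\ref{prop:below}b) for $T$, E3 fails with probability at most $\theta$. If $c$ is small enough that $5\theta\le r/8$, all three properties hold with probability at least $r/8$.

Fix such a pair $(Q,T_0)$, and consider the code
\[
\mc B=\{b\setminus T_0:b\in\mc D[Q]\}
\]
on $J=Q\setminus T_0$. Property E2 implies that $\mc D[Q\cap T_0]=\{0\}$. Hence
\[
\dim\mc B[A]=\dim\mc D[(Q\cap T_0)\cup A]\qquad\text{for } A\subseteq J.
\]
So E2 and E3 give hypotheses ii) and iii) of Proposition~\ref{prop:cluster}.

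Let $A_w$ be the number of words of weight $w$ in $\mc B$. By E1 and the union bound, $\sum_{w\ge1}A_w\rho^w\ge r/4$. Thus some $w\ge1$ has $A_w\rho^w\ge2^{-w}r/4$, and
\[
A_w\ge\Big(\frac r{8\rho}\Big)^w\ge\Big(\frac{r(1-r)}{16\delta}\Big)^w=\alpha^{-0.99w}.
\]
This is hypothesis i). Proposition~\ref{prop:cluster} now shows that some subset of $Q\setminus T$ is $\eta$-deficient over $Q\cap T$ with overall probability $\zeta\ge r\eta/8$.

We have $t+\eta/2\le s$ and $\xi=\mu N/\zeta\le8c/(r\eta)$. Choose $c$ small enough that $\xi\le\eta^2/16$ and $16\xi^2/\eta^2\le\epsilon$. Since $(1-t)\eta^2/8\ge4\epsilon$, Proposition~\ref{prop:gain} gives
\[
r\le\frac KN\le(r+\epsilon)-4\epsilon+\epsilon+\epsilon=r-\epsilon,
\]
a contradiction.
\end{IEEEproof}

Further symmetry converts the bound on the pair load into a bound on the size of the view.

\begin{theorem}
\label{thm:orbit}
For every $r\in(0,1)$, with $\epsilon$ as in~\eqref{eq:constants}, there is a constant $c'$ such that the following holds. Let $\mc C$ be a transitive binary linear code of rate at least $r$. Suppose that every orbit of the stabilizer of a position on the remaining positions has at least $m$ elements. Then, for all $i\in Q\subseteq[N]$ and $p\ge1-r-\epsilon$,
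\[
1-h_{i,Q}(p)\le\frac{c'\,|Q|}{\sqrt m}.
\]
For a doubly transitive code, one can take $m=N-1$.
\end{theorem}

\begin{IEEEproof}
Let $\ell=|Q|$, and suppose that $\gamma=1-h_{i,Q}(p)>0$. Put $k=\lceil\ln(1/\epsilon)/\gamma\rceil$. We claim that $(k\ell)^2\ge cm$, with $c$ from Theorem~\ref{thm:pair}. Since $c\le1$, we may assume that $(k\ell)^2<m$.

A uniform element $\pi$ of the stabilizer of $i$ maps a given $j\ne i$ to a given position with probability at most $1/m$. So $\pi(Q\setminus\{i\})$ meets any fixed set of at most $k\ell$ positions in at most $k\ell^2/m<1$ points on average. We can therefore choose, one at a time, $k$ images of $Q$ that pairwise meet only in $i$.

Their union $Q^*$ has at most $k\ell$ elements. The $k$ images succeed independently, so $h_{i,Q^*}(p)\le(1-\gamma)^k\le\epsilon$. Every ordered pair of distinct positions has a $\mc G$-orbit of size at least $Nm$. Hence the symmetric decoder obtained from $(i,Q^*)$ has pair load at most $(k\ell)^2/(Nm)$. Theorem~\ref{thm:pair} proves the claim.

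Finally, $k\le(1+\ln(1/\epsilon))/\gamma$, so
\[
\gamma\le\frac{1+\ln(1/\epsilon)}{\sqrt c}\cdot\frac\ell{\sqrt m}.
\]
\end{IEEEproof}

The theorem in the introduction follows after adjusting $c'$, since a view with $\ell\ge1$ other outputs has $\ell+1\le2\ell$ elements.

\section{Applications and Examples}
\label{sec:apps}

\subsection{Doubly Transitive Codes}

Consider doubly transitive binary linear codes with $N\to\infty$ and rates converging to $r\in(0,1)$. Fix $p\in(1-r-\epsilon/2,\,1-r)$. The theorem of~\cite{KKMPSU} gives $h_{i,[N]}(p)\to0$. Since $\epsilon$ is continuous in $r$, we may apply Theorem~\ref{thm:orbit} with a rate slightly below $r$. It gives
\[
h_{i,Q}(p)\to1\qquad\text{whenever } |Q|=o(\sqrt N).
\]
The bound is linear in $|Q|$, so it extends to random views with $\E|Q|=o(\sqrt N)$. It holds in particular for all binary affine-invariant codes of constant rate.

The bound also applies to message passing on any fixed graph of maximum degree $d\ge2$, with each output attached to its own node. The graph may contain redundant checks and hidden variables. After $n$ rounds, a node has heard from at most $d^{n+1}$ nodes. Recovering a constant fraction of the erased bits in the above range of $p$ therefore needs
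\[
n\ge\frac{\log N}{2\log d}-O(1)
\]
rounds.

\subsection{Direct Sums}

\begin{proposition}
\label{prop:sum}
For every $r\in(0,1)$ and $0<\epsilon<1-r$, there are a constant $n_0$ and arbitrarily long transitive codes of rate at least $r$ with the following property. Some non-adaptive decoder has failure probability at most $\epsilon$ at $p=1-r-\epsilon$ and pair load $n_0/N$.
\end{proposition}

\begin{IEEEproof}
Reed-Muller codes with rates converging to $r+\epsilon/2$ achieve capacity under bit-MAP decoding~\cite[Sec.~V-B]{KKMPSU}. So one of them, of length $n_0$, has rate at least $r$ and EXIT function at most $\epsilon$ at $p$. A direct sum of copies of this code is transitive. Choose $I$ uniformly, and let $Q$ be the block that contains it.
\end{IEEEproof}

Thus Theorem~\ref{thm:pair} is tight up to the value of $c$.

\subsection{Smooth Decoders}

The condition on pairs cannot be replaced by the usual smoothness condition on single positions. The example combines Reed-Muller codes with the lifted parity code of~\cite{GKS}.

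\begin{proposition}
\label{prop:smooth}
Let $r\in(0,1)$, $0<\epsilon<1-r$, and $\gamma>0$. There are arbitrarily long transitive codes of rate at least $r$, with non-adaptive decoders whose failure probability at $p=1-r-\epsilon$ tends to $0$, such that $I$ is uniform, $|Q|\le N^\gamma$, and
\[
\Pr(j\in Q\mid I=i)\le N^{\gamma-1}\qquad\text{for all } j\ne i.
\]
\end{proposition}

\begin{IEEEproof}
Fix $m\ge2$ and let $q=2^k$. Let $\mc L$ consist of the functions $\F_q^m\to\F_2$ that sum to zero on every affine line. We recall why its rate tends to $1$ as $k\to\infty$.

The dimension is unchanged if the functions take values in $\F_q$. Let $a=\lceil\log m\rceil$, and consider a monomial with exponents in $\{0,\dots,q-1\}$. Suppose that all $m$ exponents have zeros in the same $a$ consecutive binary digits. Squaring shifts the digits cyclically, so some Frobenius power of the monomial has degree at most $m(q/2^a-1)<q-1$. That power sums to zero on every line, and hence so does the monomial. At least a fraction $1-(1-2^{-ma})^{\lfloor k/a\rfloor}$ of all monomials have this form, and this fraction tends to $1$.

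Next, take Reed-Muller codes with rates converging to $r+\epsilon/2$. By~\cite[Sec.~IV]{KKMPSU}, there is $\beta>0$ such that their bit erasure probability at $p$ is at most $n^{-\beta}$ for all large lengths $n$. Let $\mc R$ be the shortest of them with $n\ge q^{2/\beta}$. The product code $\mc L\otimes\mc R$ is transitive, has length $N=q^mn$, and has rate tending to $r+\epsilon/2$.

To recover the bit at $(x,y)$, choose a uniform line through $x$. For each other point $x'$ of the line, read the block $\{x'\}\times[n]$ and decode its bit $y$. The sum of these bits is the target. The failure probability is at most $qn^{-\beta}\le1/q$.

The view has at most $qn\le2q^{1+2/\beta}$ elements. It contains any given position other than the target with probability at most $q^{1-m}=qn/N$. Choosing $m>(1+2/\beta)/\gamma$ makes $qn\le N^\gamma$ for large $k$.
\end{IEEEproof}

\begin{remark}
\label{rem:dual}
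The code $\mc L$ and the Reed-Muller codes of length $q^m$ are all invariant under the affine group of $\F_q^m$. Intersecting $\mc L$ with Reed-Muller codes of rate tending to $r$ gives doubly transitive codes of rate tending to $r$ and dual distance at most $N^{1/m}$. So Theorem~\ref{thm:orbit} cannot be derived from a bound on the dual distance.
\end{remark}

\section{Discussion}
\label{sec:disc}

\subsection{The Exponent}

For doubly transitive codes, we have not determined the smallest possible view. A linear lower bound is false. Restricting a Reed-Muller code to an affine subspace of codimension $k$ gives another Reed-Muller code, whose rate is larger by $O(k/\sqrt{\log N})$. Views of size $N2^{-\Omega(\epsilon\sqrt{\log N})}$ therefore suffice at a fixed gap $\epsilon$, as in~\cite{RP,AS}. The optimal exponent lies between $1/2$ and $1$.

The pair load alone cannot give an exponent above $1/2$. Add $\lceil\sqrt{n_0N}\rceil$ uniformly random positions to the view in Proposition~\ref{prop:sum}. The decoder still works, its view has size $\Theta(\sqrt N)$, and every pair is read with probability $\Theta(|Q|^2/N^2)$. Up to a constant factor, these are the pair probabilities of a view in a doubly transitive code. A larger exponent needs a further consequence of symmetry.

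\subsection{Conditions of the Theorems}

Our proof needs the view to be chosen before the output is seen, because Lemma~\ref{lem:var} treats it as independent of the noise. We prove nothing about adaptive decoders, nonbinary alphabets, or channels other than the BEC.

The gap in~\eqref{eq:constants} is independent of $N$ but extremely small. Some restriction on $p$ is necessary, since the codes in Remark~\ref{rem:dual} can be decoded from a single line when $p=o(N^{-1/m})$. It would be interesting to know whether a polynomial bound holds for doubly transitive binary codes at every constant erasure probability.

\section{Conclusion}

The symmetry that forces a binary linear code to achieve erasure capacity also prevents it from doing so locally. At constant rate and within a small constant gap to capacity, a non-adaptive decoder for a doubly transitive code must read $\Omega(\sqrt N)$ outputs to recover one bit with constant probability. The reason is that a reliable local decoder for a transitive code must read some pair of positions with probability $\Omega(1/N)$, and direct sums show that this order is exact.

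\appendices
\section{Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:var}}

For each value of $Q$, expand $\phi(Q,\cdot)=\sum_A\phi_A(Q,\cdot)$ in the orthogonal Efron-Stein decomposition~\cite[Ch.~8]{OD}, where $A$ runs over the subsets of $[N]\setminus\{j\}$. The component $\phi_A(Q,\cdot)$ vanishes unless $A\cup\{j\}\subseteq Q$. For nonempty $A$, this event has probability at most $\mu$. By the Cauchy-Schwarz inequality,
\[
\big\|\E_Q\,\phi_A(Q,\cdot)\big\|_2^2\le\mu\,\E_Q\|\phi_A(Q,\cdot)\|_2^2.
\]
The function on the left is the $A$-component of $\bar\phi$. Summing over nonempty $A$ gives $\Var(\bar\phi)\le\mu\,\E\phi^2\le\mu\,\E\bar\phi$.

\subsection{Proof of Lemma~\ref{lem:sam}}

Let $\Psi$ denote the left side, and fix $j$. Write $2^\Psi=A_0+x_jA_1$, where $A_0$ and $A_1$ sum the products $\prod_{k\in b\setminus\{j\}}x_k$ over the words with $j\notin b$ and $j\in b$, respectively. This product has a nonnegative Fourier transform as a function of $b$, because every $x_k$ is in $[0,1]$. Its sum over a coset is therefore at most its sum over the corresponding subspace. Hence $u=A_1/A_0\in[0,1]$.

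Let $\theta=\log(1+x_j)\in[0,1]$. The concave function $(1+u)^\theta$ agrees with $1+x_ju$ at $u=0$ and $u=1$, so it is at least $1+x_ju$ between them. It follows that
\[
\Psi\le(1-\theta)\,\Psi|_{x_j=0}+\theta\,\Psi|_{x_j=1}.
\]
Apply this to each position in turn. When $x$ is the indicator of a set $R$, we have $\Psi=\dim\mc B[R]$, and the lemma follows.

\end{document}
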